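\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal K}
\newcommand{\Pol}{\mathcal P}
\newcommand{\ee}{\mathrm e}
\allowdisplaybreaks

\begin{document}
\title{A Sharp One-Half Threshold for Extrapolating Synchronization Parameters in Long-Horizon Self-Triggered Distributed MPC of Linear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In self-triggered distributed model predictive control with synchronization parameters, the plan received from a neighbor ends before the current horizon does, and the missing values are extrapolated. This paper shows that an accurate, model-independent extrapolation can destroy stability. We consider linear agents with quadratic costs on undirected graphs, with the constraints inactive. Suppose that a fixed finite-memory linear estimator recovers, on average, more than one half of some constant or sinusoid. Then some network of identical, open-loop stable agents diverges exponentially under synchronous periodic triggering, for all sufficiently long horizons. This covers holding the last value and polynomial extrapolation of every order. The constant is sharp. Geometric extrapolation with a factor of modulus at most one half gives input-to-state stability whenever each agent is stabilizable together with its parameter, the terminal costs are standard, and the horizon is long enough. This holds for all asynchronous schedules whose open-loop phases do not exceed the horizon. A four-state example illustrates the instability.
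\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{on-iterative} distributed model predictive control (DMPC) lets each agent optimize once against the plans that its neighbors announced earlier. Stability is usually obtained by keeping those plans reliable. In \cite{dunbar}, a compatibility constraint ties each new plan to the announced one. In \cite{keviczky}, stability is certified when the prediction mismatch is small enough. Such results suggest that predicting a neighbor more accurately can only help.

For formation tasks, the exchanged plans can be reduced to those of one scalar synchronization parameter per agent. Event-triggered schemes of this kind are given in \cite{qin1,qin2}. Chen \cite{chen} gives a self-triggered scheme whose trigger uses no neighbor information, and identifies the estimation of the neighbors' parameter sequences as a main difficulty. A received plan is at least one step old, so it does not cover the end of the horizon. In \cite{chen} the gap is filled by the rule $\hat s(\tau)=\mu\hat s(\tau-1)$, with $\mu=1.02$ in the simulation.

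The stability theorem of \cite{chen} places no condition on $\mu$. It concerns the tracking error, which is controlled by an extra cost-decrease constraint, and the algorithm drops the coupling once this error is small. Synchronization itself is not proved. For a related scalar scheme, \cite{poghosyan} proves exponential synchronization with synchronous updates and horizon one. Other designs change the architecture, by solving a centralized problem cooperatively \cite{pierer} or by optimizing artificial references \cite{koehler}. The direct way to strengthen \cite{chen} would be to keep the coupling on, and to rely on a long horizon and a good estimator.

This paper determines the limit of that approach for linear agents with quadratic costs, undirected graphs and inactive constraints. (1) Every fixed finite-memory linear estimator that recovers more than half of some constant or sinusoid destabilizes some network of identical stable agents, under synchronous periodic triggering. The growth rate stays away from one as the horizon increases (Theorem~\ref{thm:lower}). (2) If $|\mu|\le1/2$, then under standard stabilizability and terminal-cost assumptions every network is input-to-state stable for long horizons, under all schedules with phases no longer than the horizon (Theorem~\ref{thm:upper}). Thus $1/2$ is the exact threshold for the estimator of \cite{chen}. (3) The constraints of \cite{chen} do not remove the local instability (Corollary~\ref{cor:constr}). For a common reference rate, one more scalar per message suffices for synchronization (Corollary~\ref{cor:anchor}).

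Several tools are borrowed. Shifting a plan resembles a difference scheme for transport, with the end of the horizon as inflow boundary. Looking for a growing boundary mode follows \cite{gks}; see \cite{coulombel} for stable extrapolation at an \emph{outflow} boundary. The operators $I-T_\phi T_\phi^*$ are those of de Branges--Rovnyak theory \cite{sarason}. Estimate \eqref{eq:local} is a known type of sensitivity bound \cite{gruene}. The stability proof uses exponential weights as in \cite{davies}, a norm modified at the boundary as in \cite{strand}, and Datko's argument \cite{datko}.

\emph{Notations:} $\|\cdot\|$ is the Euclidean or $\ell^2$ norm, and $\|x\|_P^2=x^TPx$. Constants $c,C>0$ may change from line to line and never depend on the horizon $N$ or the schedule; $C_N$ may depend on $N$. The Hardy space $\mathcal H^2$ consists of the series $\sum_{l\ge0}x_l\lambda^l$ with square-summable coefficients. The polynomials of degree less than $n$ form $\Pol_n$, and $T_\phi$ is multiplication by $\phi$. A bounded analytic $\Theta$ is inner if $|\Theta|=1$ almost everywhere on the unit circle. In that case $I-T_\Theta T_\Theta^*$ is the orthogonal projection with kernel $\Theta\mathcal H^2$. If $\phi$ is analytic near the closed unit disc, has no zeros in the open disc, and $\phi(0)>0$, then
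\begin{equation}\label{eq:outer}
\phi(\lambda)=\exp\int_{|\xi|=1}\frac{\xi+\lambda}{\xi-\lambda}\log|\phi(\xi)|\,\frac{|d\xi|}{2\pi},\qquad|\lambda|<1 .
\end{equation}

\section{Preliminaries and Problem Statements}

\subsection{Problem Formulation}

We take the linear case of the model in \cite{chen}. Agent $i\in\{1,\dots,M\}$, $M\ge2$, has tracking error $e_i$ and scalar parameter $s_i$:
\begin{equation}\label{eq:model}
e_i(k+1)=G_ie_i(k)+H_iu_i(k)+d_i(k),\qquad s_i(k+1)=s_i(k)+Y_iu_i(k)+r_i(k).
\end{equation}
Here $d_i$ is a disturbance, $r_i$ is the known contribution of the reference input, and the sampling period is absorbed into $Y_i$. The system is \emph{unforced} if $d=0$ and $r=0$. Put $\chi_i=(e_i,s_i)$, $A_i=\operatorname{diag}(G_i,1)$ and $B_i=[H_i^T\ Y_i^T]^T$.

\begin{assumption}\label{ass}
Each pair $(A_i,B_i)$ is stabilizable. The weights $Q_i,R_i,P_i$ are positive definite, and for some $K_i$,
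\begin{equation}\label{eq:terminal}
(G_i+H_iK_i)^TP_i(G_i+H_iK_i)-P_i\le-Q_i-K_i^TR_iK_i .
\end{equation}
The coupling weights $\rho_{ij}=\rho_{ji}\ge0$, with $\rho_{ii}=0$, define a connected graph.
\end{assumption}

Inequality \eqref{eq:terminal} is the terminal condition of \cite{chen}, and it makes $G_i+H_iK_i$ Schur. Stabilizability implies $Y_i\neq0$. We write $\rho_i=\sum_j\rho_{ij}$ and $a_{ij}=\rho_{ij}/\rho_i$. The stochastic matrix $(a_{ij})$ is similar to a symmetric one, so its eigenvalues lie in $[-1,1]$.

\subsection{Optimal Control Problem}

At a triggering instant, agent $i$ measures $\chi_i$, predicts with \eqref{eq:model} and $d_i=0$, and minimizes
\begin{equation}\label{eq:ocp}
F_i+\sum_j\rho_{ij}\|\mathbf s_i-\hat{\mathbf s}_j\|^2,\qquad
F_i=\sum_{\tau=0}^{N-1}\big(\|e_i(\tau)\|_{Q_i}^2+\|u_i(\tau)\|_{R_i}^2\big)+\|e_i(N)\|_{P_i}^2 .
\end{equation}
Here $\tau$ is the prediction index, $\mathbf s_i=(s_i(0),\dots,s_i(N-1))$ is the \emph{plan}, and $\hat{\mathbf s}_j$ is the estimate for neighbor $j$. The agent broadcasts its plan and applies the optimal inputs until its next triggering instant. A schedule is \emph{admissible} if all open-loop phases have length between $1$ and $N$. It may be asynchronous and generated by any rule.

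The estimator of \cite{chen} uses the last plan sent strictly before the current instant, discards its expired entries, and continues it geometrically. To express this, let
\[
S_\mu\big(x(0),\dots,x(N-1)\big)=\big(x(1),\dots,x(N-1),\mu x(N-1)\big).
\]
Let $x_j(k)$ be the new plan of agent $j$ if it triggers at $k$, and $x_j(k)=S_{\mu_j}x_j(k-1)$ otherwise. Then
\begin{equation}\label{eq:geo}
\hat{\mathbf s}_j(k)=S_{\mu_j}x_j(k-1).
\end{equation}

\begin{definition}\label{def:safe}
A factor $\mu\in\mathbb R$ is \emph{safe} if, for every network satisfying Assumption~\ref{ass} and all sufficiently large $N$, the unforced solutions of \eqref{eq:model}, \eqref{eq:ocp}, \eqref{eq:geo} with $\mu_j=\mu$ are bounded under every admissible schedule.
\end{definition}

The lower bound will cover more general estimators. Suppose that all agents trigger at $0,m,2m,\dots$. A \emph{linear estimator of period $m$} continues a received plan $x$ by
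\begin{equation}\label{eq:est}
\hat x(N-1+j)=\sum_{l=0}^{\ell-1}c_{jl}\,x(N-1-l),\qquad j=1,\dots,m,
\end{equation}
where $\ell$ and the real numbers $c_{jl}$ do not depend on $N$. Its \emph{recovery factor} is
\[
\gamma(\zeta)=\frac1m\sum_{j=1}^m\sum_{l=0}^{\ell-1}c_{jl}\,\zeta^{j+l},\qquad|\zeta|=1 .
\]
This is the mean ratio of estimated to true values for the signal $x(\tau)=\zeta^{-\tau}$. The geometric rule has $\gamma(\zeta)=\frac1m\sum_{j=1}^m(\mu\zeta)^j$. Every estimator that is exact on constants has $\gamma(1)=1$.

\begin{remark}
Problem \eqref{eq:ocp} is the problem of \cite{chen} without its input, state, terminal and cost-decrease constraints. These are inactive near the origin (see Corollary~\ref{cor:constr}). We also omit the switch to $u_i=K_ie_i$ in the terminal region, because an agent in that mode no longer responds to $s_i-s_j$.
\end{remark}

Up to a constant, the coupling term in \eqref{eq:ocp} is $\rho_i\|\mathbf s_i-y_i\|^2$, where $y_i=\sum_ja_{ij}\hat{\mathbf s}_j$. For $r_i=0$ the optimal plan therefore has the form $\mathbf s_i=\K_iy_i+\Gamma_i\chi_i$. Both main proofs use the following properties of this response, stated without the index $i$.

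\begin{lemma}\label{lem:local}
Let Assumption~\ref{ass} hold, $r=0$ and $N\ge2$. There is $\vartheta\in(0,1)$, independent of $N$, such that the optimal prediction satisfies
\begin{equation}\label{eq:local}
\|\chi(\tau)\|\le C\Big(\vartheta^\tau\|\chi(0)\|+\sum_{t=0}^{N-1}\vartheta^{|\tau-t|}|y(t)|\Big),\qquad0\le\tau\le N .
\end{equation}
In particular $|\K_{\tau t}|\le C\vartheta^{|\tau-t|}$. Moreover, $\K$ is symmetric, $0\le\K\le I$, and $w=y-\K y$ satisfies
\begin{equation}\label{eq:last}
w(N-1)^2\le C\langle w,\K y\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Let $V_\tau$ be the optimal cost-to-go for $y=0$, and let $u=L_\tau\chi$ be the optimal feedback. Stabilizability gives $V_\tau(\chi)\le C\|\chi\|^2$, and the stage cost is at least $c(\|\chi\|^2+\|u\|^2)$. Hence the $L_\tau$ are bounded, and $V_\tau$ decreases by a fixed factor at each step. The transition matrices of $A+BL_\tau$ thus satisfy $\|\Phi(t,\tau)\|\le C\vartheta^{t-\tau}$ for $\tau\le t\le N$.

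Put $v(\tau)=u(\tau)-L_\tau\chi(\tau)$. Completing squares turns the objective for general $y$ into
\[
V_0(\chi(0))+\sum_\tau\|v(\tau)\|^2_{R_\tau}-2\rho\langle y,\mathbf s\rangle+\rho\|y\|^2,\qquad R_\tau\ge R,
\]
where $\chi(t)=\Phi(t,0)\chi(0)+\sum_{l<t}\Phi(t,l+1)Bv(l)$. The minimizer satisfies $\|v(l)\|\le C\sum_{t>l}\vartheta^{t-l}|y(t)|$. Since $\sum_{l<\min(\tau,t)}\vartheta^{\tau+t-2l}\le C\vartheta^{|\tau-t|}$, we obtain \eqref{eq:local}.

For $\chi(0)=0$, write $\mathbf s=\mathcal G\mathbf u$ and $F=\mathbf u^T\mathcal F\mathbf u$ with $\mathcal F>0$. Optimality reads $\mathcal F\mathbf u=\rho\mathcal G^Tw$. So $\K=\rho\mathcal G(\mathcal F+\rho\mathcal G^T\mathcal G)^{-1}\mathcal G^T$ lies between $0$ and $I$, and $\mathbf u^T\mathcal F\mathbf u=\rho\langle w,\K y\rangle$. Let $\delta$ be the input sequence equal to $Y^T$ at stage $N-2$ and zero elsewhere. Then $\delta^T\mathcal F\mathbf u=\rho\|Y\|^2w(N-1)$, and $\delta^T\mathcal F\delta$ does not depend on $N$. The Cauchy--Schwarz inequality gives \eqref{eq:last}.
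\end{proof}

\section{Destabilizing Mechanism}

This section constructs an agent that defeats a given estimator \eqref{eq:est}. We first find a growing mode for an idealized response on an infinitely long horizon. We then approximate that response by actual agents and finite horizons.

The mode is located at the end of the horizon. We therefore identify a plan with the polynomial $\sum_lx(N-1-l)\lambda^l\in\mathcal H^2$. Shifting and extrapolating is then the bounded operator
\[
S=T_{\lambda^m}+E,\qquad Ex=\sum_{j=1}^m\lambda^{m-j}\sum_{l<\ell}c_{jl}x_l\in\Pol_m .
\]
Coefficients of degree at least $N$ are expired entries, which the agent ignores. For a contraction $\K$ on $\mathcal H^2$ and $|z|>1$, define the $m\times m$ determinant
\[
D_\K(z)=\det\big(I-E(z-\K T_{\lambda^m})^{-1}\K\big)\big|_{\Pol_m}.
\]
The equation $\K Sx=zx$ is equivalent to $x=(z-\K T_{\lambda^m})^{-1}\K f$ together with $f=Ex$. Hence the zeros of $D_\K$ are the eigenvalues of $\K S$ with $|z|>1$, which we call \emph{unstable}. Also $D_\K(\infty)=1$.

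If contractions $\K_\nu$ converge strongly to $\K$, the Neumann series shows that $D_{\K_\nu}\to D_\K$ locally uniformly. By Hurwitz's theorem, \emph{unstable eigenvalues persist under strong approximation}.

\begin{lemma}\label{lem:inner}
Suppose that $\operatorname{Re}\gamma>1/2$ somewhere on the unit circle. Then there is a zero-free inner function $\Theta$, with real coefficients and $0<\Theta(0)<1$, such that $(I-T_\Theta T_\Theta^*)S$ has an unstable eigenvalue.
\end{lemma}

\begin{proof}
The polynomial $\gamma$ vanishes at $0$, so it is not constant. We can thus choose $|\zeta_0|=1$ with $\operatorname{Re}\gamma(\zeta_0)>1/2$, $\gamma(\zeta_0)\ne1$ and $\zeta_0^{2m}\ne1$. For $h>0$ let
\[
\Theta(\lambda)=\exp\Big(-h\frac{\zeta_0+\lambda}{\zeta_0-\lambda}-h\frac{\bar\zeta_0+\lambda}{\bar\zeta_0-\lambda}\Big),\qquad\K=I-T_\Theta T_\Theta^* .
\]
Let $\sigma$ range over a compact subset of $\operatorname{Re}\sigma>0$, and put $\zeta=\zeta_0(1-2h/\sigma)$ and $z=\zeta^{-m}$. For small $h$ we have $|\zeta|<1$.

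For each of the $m$ roots $\xi$ of $\xi^m=\zeta^m$, set
\[
\kappa_\xi=\frac1{1-\xi\lambda},\qquad b_\xi=(1-\xi^m\lambda^m)\kappa_\xi=\sum_{l<m}(\xi\lambda)^l .
\]
The $b_\xi$ form a basis of $\Pol_m$, in which the coordinate of $f$ along $b_\zeta$ is $f(1/\zeta)/m$. We have $T_\Theta^*\kappa_\xi=\Theta(\xi)\kappa_\xi$. The kernel of $\K$ is invariant under $T_{\lambda^m}$, so $\K T_{\lambda^m}\K=\K T_{\lambda^m}$. It follows that $(z-\K T_{\lambda^m})\K\kappa_\xi=z\K b_\xi$, and hence
\begin{equation}\label{eq:columns}
E(z-\K T_{\lambda^m})^{-1}\K b_\xi=\zeta^mE\big[(1-\Theta(\xi)\Theta)\kappa_\xi\big].
\end{equation}

Let $h\to0$. The Taylor coefficients of $\Theta$ tend to those of the constant $1$, and $E$ reads only finitely many coefficients. Moreover $\Theta(\zeta)\to\ee^{-\sigma}$. The other roots $\xi$ stay away from $\zeta_0$ and $\bar\zeta_0$, so $\Theta(\xi)\to1$ for them. The operator in \eqref{eq:columns} therefore tends to one with at most one nonzero column, whose diagonal entry is
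\[
(1-\ee^{-\sigma})\,\frac{\zeta_0^m}{m}\,(E\kappa_{\zeta_0})(1/\zeta_0)=(1-\ee^{-\sigma})\gamma(\zeta_0).
\]
Consequently $D_\K(z)\to1-(1-\ee^{-\sigma})\gamma(\zeta_0)$, locally uniformly in $\sigma$. The limit vanishes when $\ee^{-\sigma}=1-1/\gamma(\zeta_0)$. This equation has a solution with $\operatorname{Re}\sigma>0$, because $\gamma(\zeta_0)\neq1$ and
\[
|1-1/\gamma(\zeta_0)|<1\iff\operatorname{Re}\gamma(\zeta_0)>1/2 .
\]
Hurwitz's theorem gives a zero of $D_\K$ for small $h$.
\end{proof}

Next we describe responses that actual agents can have. Let $W$ be a strictly positive, even trigonometric polynomial. By the Fej\'er--Riesz theorem there is a unique real polynomial $p$ with no zeros in the open disc, $p(0)>0$, and $|p|^2=|1-\lambda|^2W$ on the circle. Call such a $p$ \emph{realizable}, and put
\[
\K_p=(I+T_pT_p^*)^{-1}.
\]

\begin{lemma}\label{lem:real}
For every realizable $p$ there is a single-input agent with nilpotent $G$, $Y=1$, and weights as in Assumption~\ref{ass}, whose response for $\rho=1$ and horizon $N$ is
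\begin{equation}\label{eq:galerkin}
\K_Ny=\arg\min_{x\in\Pol_{N-1}}\big(\|T_p^*x\|^2+\|x-y\|^2\big).
\end{equation}
As $N\to\infty$, $\K_N\to\K_p$ strongly.
\end{lemma}

\begin{proof}
Take $n>\deg W$ and the shift register $e(k)=(u(k-1),\dots,u(k-n))^T$. With $Y=1$, the pair $(A,B)$ is stabilizable. For small $\delta>0$ choose $g\in\mathbb R^n$ with $|\sum_lg_l\lambda^l|^2=W-(n+1)\delta$ on the circle, and set
\[
Q=gg^T+\delta I,\qquad R=\delta .
\]
Let $P$ and $K$ be the stabilizing Riccati solution and optimal gain for $(G,H,Q,R)$. Then \eqref{eq:terminal} holds with equality, and
\[
F=\|e(0)\|_P^2+\sum_{\tau<N}v(\tau)^2,\qquad v=(R+H^TPH)^{1/2}(u-Ke).
\]
The sequence $v$ is the convolution of $u$ with the coefficients of a polynomial $p_1$. This polynomial has no zeros in the closed disc, because $G+HK$ is Schur. Parseval's identity for finitely supported inputs gives $|p_1|^2=W$. Thus $p=(1-\lambda)p_1$.

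From the zero state we have $v(\tau)=\sum_lp_l\,s(\tau+1-l)$, where the $p_l$ are here the coefficients of $p$ and $s(t)=0$ for $t\le0$. The plan $x$ ranges over $\Pol_{N-1}$, and $v(N-2),\dots,v(0)$ are the coefficients of $T_p^*x$. The last input does not affect the plan, so $v(N-1)=0$ is optimal. This proves \eqref{eq:galerkin}.

Finally, $\K_Ny$ is the projection of $\K_py$ onto $\Pol_{N-1}$ in the equivalent inner product $\langle(I+T_pT_p^*)\cdot,\cdot\rangle$. Polynomials are dense, so $\K_Ny\to\K_py$.
\end{proof}

\begin{lemma}\label{lem:dense}
For $\Theta$ as in Lemma~\ref{lem:inner}, the projection $\K=I-T_\Theta T_\Theta^*$ is a strong limit of operators $\K_p$ with realizable $p$.
\end{lemma}

\begin{proof}
Let $\tilde p$ be the polynomial with no zeros in the closed disc, $\tilde p(0)>0$, and $|\tilde p|^2=1+|p|^2$ on the circle. Then $I+T_p^*T_p=T_{\tilde p}^*T_{\tilde p}$, and so
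\[
\K_p=I-T_p(I+T_p^*T_p)^{-1}T_p^*=I-T_\phi T_\phi^*,\qquad\phi=p/\tilde p .
\]
Fix $\varrho\in(0,1)$ and let $\Theta_\varrho(\lambda)=\Theta(\varrho\lambda)$. On the circle, $f=|\Theta_\varrho|^2/(1-|\Theta_\varrho|^2)$ is continuous, positive and even. Choose positive even trigonometric polynomials $W_\nu$ whose ratio to $f/(|1-\lambda|^2+1/\nu)$ tends uniformly to $1$. The corresponding functions $\phi_\nu$ satisfy $c|1-\lambda|\le|\phi_\nu|\le1$ on the circle, and $|\phi_\nu|\to|\Theta_\varrho|$ there for $\lambda\ne1$. Dominated convergence in \eqref{eq:outer} gives $\phi_\nu\to\Theta_\varrho$ locally uniformly in the disc.

Letting $\varrho\to1$ along a diagonal sequence, we obtain realizable $p$ with $\phi\to\Theta$ coefficientwise. Each matrix entry of $T_\phi T_\phi^*$ involves finitely many coefficients, so $\K_p\to\K$ weakly. Since $0\le\K_p\le I$,
\[
\|\K_px\|^2\le\langle\K_px,x\rangle\to\langle\K x,x\rangle=\|\K x\|^2 .
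\]
Hence the convergence is strong.
\end{proof}

These lemmas yield the lower bound. An initial datum consists of the states $\chi_i(0)$ and the plans announced at time $-m$.

\begin{theorem}\label{thm:lower}
Let a linear estimator of period $m$ satisfy $\operatorname{Re}\gamma(\zeta)>1/2$ for some $|\zeta|=1$. Then there are a single-input model $(G,H,Y)$ with nilpotent $G$, weights $(Q,R,P)$, and numbers $q>1$, $a_0<1$, $N_0$ with the following property. On any connected undirected weighted graph, give agent $i$ this model and the weights $\rho_i(Q,R,P)$, and let all agents trigger at the multiples of $m$. Then Assumption~\ref{ass} holds, and for every $N\ge N_0$ and almost every initial datum the unforced closed loop satisfies
\[
\limsup_{k\to\infty}\ \max_i\|e_i(k)\|^{1/k}\ge q .
\]
If $(a_{ij})$ has an eigenvalue $a\ne1$ with $|a|\ge a_0$, as it does for two agents and for every bipartite graph, then also
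\[
\limsup_{k\to\infty}\ \max_{i,j}|s_i(k)-s_j(k)|^{1/k}\ge q .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: choice of the agent.} By Lemmas~\ref{lem:inner} and~\ref{lem:dense}, some realizable $p$ gives $\K_pS$ an unstable eigenvalue. So does $\sqrt\Lambda\,p$ for all $\Lambda$ near $1$. We use this freedom to prevent a mode from hiding in the unexecuted part of the plans.

Let $N\ge m+2$, and let $\Pi$ be truncation to $\Pol_{N-1}$. Let $Z_N$ be the set of points $(t_0:t_1:t_2)$ of the complex projective plane at which
\[
t_0I+t_1\Pi T_pT_p^*+t_2S:\ \Pol_{N-1-m}\to\Pol_{N-1}
\]
is not injective. This set is algebraic, being defined by minors. It misses the line $t_1=0$, because $\deg Sx=\deg x+m$ for $x\neq0$. Every projective plane curve meets every line, so $Z_N$ is finite.

Choose $\Lambda$ near $1$ that differs from the countably many ratios $t_1/t_0$ arising in $\bigcup_NZ_N$. Replace $p$ by $\sqrt\Lambda\,p$ and take the agent of Lemma~\ref{lem:real}. The normal equations of \eqref{eq:galerkin} then show that
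\begin{equation}\label{eq:visible}
x\in\Pol_{N-1-m},\quad t\in\mathbb C,\quad x=t\K_NSx\quad\Longrightarrow\quad x=0 .
\end{equation}
Let $z_0$ be an unstable eigenvalue of $\K_pS$. Set $a_0=|z_0|^{-1/2}$ and $q^m=|z_0|^{1/4}$.

\emph{Step 2: finite horizons.} After division by $\rho_i$, all agents solve the same problem with $\rho=1$. Let $\omega$ be a real eigenvector of $(a_{ij})$ with eigenvalue $a$. Suppose that the previous plan and the current state of agent $i$ are $\omega_i(x,\chi)$. One period later they are $\omega_i(x^+,\chi^+)$, where
\begin{equation}\label{eq:mode}
x^+=a\K_NSx+\Gamma_N\chi,\qquad\chi^+=aL_NSx+\Phi_N\chi
\end{equation}
for linear maps $\Gamma_N,L_N,\Phi_N$. By \eqref{eq:local} these maps are bounded uniformly in $N$, and $L_N\lambda^l\to0$ for each $l$. Thus $L_N\to0$ strongly.

We claim that \eqref{eq:mode} has an eigenvalue with $|z|\ge q^m$ for all large $N$, uniformly in $a_0\le|a|\le1$. Otherwise, take counterexamples with $N\to\infty$ and $a_N\to a$. For $|z|>1$ and $(f,\chi)\in\Pol_m\times\mathbb C^{n+1}$, define
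\begin{align*}
x&=(z-a_N\K_NT_{\lambda^m})^{-1}(a_N\K_Nf+\Gamma_N\chi),\\
\mathcal M_N(z)(f,\chi)&=\big(f-Ex,\ \chi-z^{-1}(a_NL_NSx+\Phi_N\chi)\big).
\end{align*}
A nonzero vector in the kernel of $\mathcal M_N(z)$ gives an eigenvector $(x,\chi)$ of \eqref{eq:mode}. The matrices $\mathcal M_N$ have fixed size. They are holomorphic and locally uniformly bounded in $1/z$ on the unit disc, and they equal $I$ at $z=\infty$. By Montel's theorem a subsequence converges locally uniformly.

For $\chi=0$ and fixed $f,z$, the vectors $x$ converge in $\mathcal H^2$, so $L_NSx\to0$. The limit matrix is therefore block triangular, and its first diagonal block has determinant $D_{\K_p}(z/a)$. The limit determinant thus vanishes at $az_0$ and equals $1$ at infinity. Since $|az_0|>q^m$, Hurwitz's theorem gives a contradiction.

\emph{Step 3: the mode reaches the plant.} Let $(x,\chi)$ be an eigenvector from Step 2. Suppose that the $m$ inputs executed in one period all vanish. Then $z\chi=A^m\chi$, and so $\chi=0$, because $A$ has only the eigenvalues $0$ and $1$. The new plan $zx$ then has $s(0)=\dots=s(m)=0$, which means $x\in\Pol_{N-1-m}$. By \eqref{eq:mode} and \eqref{eq:visible}, $x=0$, a contradiction.

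The executed inputs are therefore not all zero, and $u(k+m)=zu(k)$. Now $u(k)$ is an entry of $e(k+1)$ and equals $s(k+1)-s(k)$. Hence $\limsup\|e(k)\|^{1/k}$ and $\limsup|s(k)|^{1/k}$ are both at least $q$, for the real or the imaginary part of this solution.

Use $a=1$ for the first assertion. For the second, use the given $a\ne1$, whose eigenvector is not constant. In each case the initial data violating the assertion form a linear subspace. It is proper, and so it has measure zero.
\end{proof}

\begin{remark}
The theorem applies whenever $\gamma(1)=1$. Holding the last value, moving averages, and polynomial extrapolation of any order therefore all fail, for every period $m$. So does any estimator \eqref{eq:est} that predicts even one signal $\zeta^{-\tau}$, $|\zeta|=1$, with relative error below $1/2$. Yet for these agents the input $u=0$ brings $e$ to zero in finitely many steps.
\end{remark}

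We now restore the constraints and the trigger of \cite[(5)--(9), (14)]{chen}, designed for a disturbance bound $\eta$. Only three of their features matter:
\begin{enumerate}
\item For small $\eta$, the input set, the tightened state sets and the terminal set contain a fixed neighborhood of the origin, provided the untightened sets do.
\item After a phase of length one, $F_i$ may not exceed its previous value, minus the previous first stage cost, plus $\psi_i(1)\eta$. No such bound is imposed at the first solve.
\item A phase $m\ge2$ is admitted only if $\psi_i(m)\eta$ is at most a constant times the squared norm of the predicted state and input. When none is admitted, we take the phase to be one.
\end{enumerate}
The numbers $\psi_i(m)$ are positive and do not depend on $\eta$.

\begin{corollary}\label{cor:constr}
Let $|\mu|>1/2$. Take a network from Theorem~\ref{thm:lower} for the estimator \eqref{eq:geo} with $m=1$, and fix $N\ge N_0$. Run the algorithm of \cite{chen} with features 1)--3), but without the switch to the local controller. Then for all small $\eta>0$ there are arbitrarily small initial data whose unforced solution reaches $\max_i\|e_i(k)\|\ge\sqrt\eta/C_N$, where $C_N$ does not depend on $\eta$.
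\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} applies because $\gamma(\zeta)=\mu\zeta$. The bound in 2) is at least $\psi_i(1)\eta$. Hence there is $b>0$, independent of $\eta$, such that while all unconstrained predictions have norm at most $b\sqrt\eta$, they are feasible and all phases have length one. During this time the constrained and unconstrained loops coincide.

Take the mode with $a=1$, normalized so that its real part has $u(k)=\epsilon\operatorname{Re}z^k$. Its predictions have norm at most $C_N\epsilon|z|^k$, while $\max(|u(k)|,|u(k+1)|)\ge\epsilon|z|^k/C_N$. For small $\epsilon$, choose the last $k$ with $C_N\epsilon|z|^{k+2}\le b\sqrt\eta$. The claim follows because $u(k)$ and $u(k+1)$ are entries of $e(k+1)$ and $e(k+2)$.
\end{proof}

\section{Stability and Threshold Analysis}

This section proves that $1/2$ cannot be lowered. The main tool is a norm on plans that contracts whether or not an agent triggers:
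\[
|x|_\alpha^2=\sum_{\tau=0}^{N-1}\ee^{2\alpha\tau}x(\tau)^2+\tfrac12\,\ee^{2\alpha(N-1)}x(N-1)^2 .
\]

\begin{lemma}\label{lem:contract}
Under Assumption~\ref{ass} there are $\alpha>0$ and $\beta<1$, independent of $N\ge2$, such that $\vartheta\ee^\alpha<1$ and
\[
|S_\mu x|_\alpha\le\beta|x|_\alpha,\qquad|\K_iS_\mu x|_\alpha\le\beta|x|_\alpha
\]
for all $i$, all $x\in\mathbb R^N$ and all $|\mu|\le1/2$.
\end{lemma}

\begin{proof}
Let $\mathcal W=\operatorname{diag}(\ee^{\alpha\tau})$, $x'=\mathcal Wx$ and $y=\mathcal WS_\mu x$. A subscript $*$ denotes the last entry of a vector, and $\|\cdot\|_\circ$ is the norm of the other entries. Then $\|y\|_\circ\le\ee^{-\alpha}\|x'\|$ and $y_*=\mu x'_*$. For any vector $\xi$ put
\[
\mathcal E(\xi)=\|\xi\|^2+\tfrac12\xi_*^2,\qquad\mathcal R(\xi)=2\langle y-\xi,\xi\rangle+\|y-\xi\|_\circ^2 .
\]
Expanding, and using $2\mu^2\le1/2$, gives
\begin{equation}\label{eq:energy}
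\mathcal E(\xi)+\mathcal R(\xi)=\|y\|_\circ^2+2y_*\xi_*-\tfrac12\xi_*^2\le\|y\|_\circ^2+2y_*^2\le\mathcal E(x')-(1-\ee^{-2\alpha})\|x'\|^2 .
\end{equation}

For the first claim take $\xi=y$, so that $\mathcal R(\xi)=0$. For the second, write $\K=\K_i$ and take $\xi=\mathcal W\K\mathcal W^{-1}y=\K y+b$. The matrix $\mathcal W\K\mathcal W^{-1}-\K$ has entries $\K_{\tau t}(\ee^{\alpha(\tau-t)}-1)$. Its symmetric part has entries $\K_{\tau t}(\cosh(\alpha(\tau-t))-1)$. Bounding row and column sums by Lemma~\ref{lem:local}, we get for small $\alpha$
\[
\|b\|\le C\alpha\|y\|,\qquad|\langle y,b\rangle|\le C\alpha^2\|y\|^2 .
\]
With $w=y-\K y$, inequality \eqref{eq:last} now yields
\begin{align*}
\mathcal R(\xi)&=2\langle w,\K y\rangle+4\langle w,b\rangle-2\langle y,b\rangle-2\|b\|^2+\|w-b\|_\circ^2\\
&\ge c\|w\|^2-6\|w\|\|b\|-C\alpha^2\|y\|^2\ \ge\ -C\alpha^2\|x'\|^2 .
\end{align*}
In both cases \eqref{eq:energy} gives $\mathcal E(\xi)\le\mathcal E(x')-(1-\ee^{-2\alpha}-C\alpha^2)\|x'\|^2$. The bracket is positive for small $\alpha$. The claims follow from $\|x'\|^2\ge\frac23\mathcal E(x')$ and $\mathcal E(\mathcal Wx)=|x|_\alpha^2$.
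\end{proof}

Let $X(k)$ collect the states $\chi_i(k)$, the vectors $x_i(k)$, and the stored inputs not yet executed, all taken after the updates at time $k$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $|\mu_j|\le1/2$ for all $j$. There is $N_0$, depending on the network, such that for each $N\ge N_0$ there are $C_N$ and $\beta_N<1$ with the following property. Under every admissible schedule, the closed loop \eqref{eq:model}, \eqref{eq:ocp}, \eqref{eq:geo} satisfies
\[
\|X(k)\|\le C_N\beta_N^{k-k_0}\|X(k_0)\|+C_N\sup_t\big(\|d(t)\|+\|r(t)\|\big),\qquad k\ge k_0 .
\]
\end{theorem}

\begin{proof}
Fix a schedule and first let $d=0$ and $r=0$. Start from an arbitrary $X(k_0)$, and relabel time so that $k_0=-N$. Every agent then triggers in $[-N+1,0]$. We write $\mathcal I$ for any quantity bounded by $C_N\|X(-N)\|^2$. By linearity this includes the squares of all data up to time $N$. Unmarked sums run over $0\le k\le\bar k$, with $\bar k$ arbitrary.

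For $k\ge0$, let $k_i\le k$ be the latest triggering instant of agent $i$. Continue the prediction made at $k_i$ beyond its horizon by $u=K_ie$, and call the result $\chi_i^k(t)$, where $t$ is absolute time. Then $\chi_i^k(k)=\chi_i(k)$. Measure the ends of the predictions by
\[
\mathcal T(k)=\sum_i\big(\|\chi_i^k(k_i+N-1)\|^2+\|\chi_i^k(k_i+N)\|^2\big).
\]
Since $G_i+H_iK_i$ is Schur,
\begin{equation}\label{eq:tail}
\|\chi_i^k(t)\|^2\le C\mathcal T(k)\qquad\text{for all }t\ge k_i+N-1 .
\end{equation}
We show that the gain from $\chi$ to $\mathcal T$ is exponentially small in $N$, while the reverse gain is polynomial.

\emph{Step 1: from the state to the end of the horizon.} Let $U(k)=\max_i|x_i(k)|_\alpha$. A triggering agent has
\[
x_i(k)=\sum_ja_{ij}\K_iS_{\mu_j}x_j(k-1)+\Gamma_i\chi_i(k),
\]
and $|\Gamma_i\chi_i|_\alpha\le C\|\chi_i\|$ by \eqref{eq:local}. Any other agent has $x_i(k)=S_{\mu_i}x_i(k-1)$. Lemma~\ref{lem:contract} gives $U(k)\le\beta U(k-1)+C\|\chi(k)\|$, and so
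\begin{equation}\label{eq:U}
\sum U^2\le\mathcal I+C\sum\|\chi\|^2 .
\end{equation}
The reference used at $k_i$ satisfies $|y_i(\tau)|\le\ee^{-\alpha\tau}U(k_i-1)$. By \eqref{eq:local}, agent $i$ contributes at most $C\ee^{-2\alpha N}(U(k_i-1)^2+\|\chi(k_i)\|^2)$ to $\mathcal T(k)$. Each triggering instant serves at most $N$ values of $k$. Therefore
\begin{equation}\label{eq:forward}
\sum\mathcal T\le\mathcal I+CN\ee^{-2\alpha N}\sum\|\chi\|^2 .
\end{equation}

\emph{Step 2: from the end of the horizon to the state.} Let $\mathbf s_i$ and $F_i$ be the parameter sequence and the cost of $\chi_i^k$ on the horizon that starts at $k$. Define the potential
\[
\Psi(k)=\sum_iF_i+\tfrac12\sum_{i,j}\rho_{ij}\|\mathbf s_i-\mathbf s_j\|^2 .
\]
For $k\ge1$, bars denote the same quantities on the same horizon, computed from the older predictions $\chi_i^{k-1}$. By \eqref{eq:terminal} and \eqref{eq:tail},
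\begin{equation}\label{eq:shift}
\bar\Psi(k)\le\Psi(k-1)-c\|e(k-1)\|^2+C\mathcal T(k-1).
\end{equation}

Let $\delta_i(k)$ be the change that agent $i$ makes to its $N$ inputs at time $k$, which is zero if it does not trigger, and put $\delta(0)=0$. Then $\Delta_i=\mathbf s_i-\bar{\mathbf s}_i$ satisfies $\|\Delta_i\|\le CN\|\delta_i\|$. The estimation error $\varepsilon_j=\hat{\mathbf s}_j(k)-\bar{\mathbf s}_j$ is supported on the extrapolated entries. Thus $\|\varepsilon_j\|^2\le CN\mathcal T(k-1)$ by \eqref{eq:tail}.

The objective \eqref{eq:ocp} is quadratic. Passing from the old inputs to the minimizer therefore lowers it by exactly $\delta_i^T\mathcal F_i\delta_i+\rho_i\|\Delta_i\|^2$, with $\mathcal F_i\ge cI$ as in the proof of Lemma~\ref{lem:local}. Written out, this is
\[
F_i-\bar F_i=-\delta_i^T\mathcal F_i\delta_i-2\rho_i\|\Delta_i\|^2-2\sum_j\rho_{ij}\langle\Delta_i,\bar{\mathbf s}_i-\bar{\mathbf s}_j-\varepsilon_j\rangle ,
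\]
which also holds when $\delta_i=0$. Sum over $i$ and add the change of the coupling term. Using $\rho_{ij}=\rho_{ji}$ and then Young's inequality, we find
\begin{align}
\Psi(k)-\bar\Psi(k)&=-\sum_i\delta_i^T\mathcal F_i\delta_i-\tfrac12\sum_{i,j}\rho_{ij}\|\Delta_i+\Delta_j\|^2+2\sum_{i,j}\rho_{ij}\langle\Delta_i,\varepsilon_j\rangle\nonumber\\
&\le-c\|\delta(k)\|^2+CN^3\mathcal T(k-1).\label{eq:descent}
\end{align}
Summing \eqref{eq:shift} and \eqref{eq:descent}, and using $\Psi(\bar k)\ge c\|e(\bar k)\|^2$, gives
\[
\sum\big(\|e\|^2+\|\delta\|^2\big)\le\mathcal I+CN^3\sum\mathcal T .
\]

It remains to bound the parameters. For $t\ge N$, the value $s_i(t)$ equals its prediction $s_i^{t-N}(t)$ plus $N$ revisions. These are the entries for time $t$ of $\Delta_i(k)$, for $t-N<k\le t$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality,
\[
\sum\|s\|^2\le\mathcal I+C\sum\mathcal T+CN^3\sum\|\delta\|^2 .
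\]
Hence
\begin{equation}\label{eq:backward}
\sum\|\chi\|^2\le\mathcal I+CN^6\sum\mathcal T .
\end{equation}

\emph{Step 3: closing the loop.} Choose $N_0$ so that the product $CN^7\ee^{-2\alpha N}$ of the gains in \eqref{eq:forward} and \eqref{eq:backward} is at most $1/2$ for $N\ge N_0$. Then $\sum\|\chi\|^2\le\mathcal I$, and $\sum U^2\le\mathcal I$ by \eqref{eq:U}. The stored inputs are linear in $\chi(k_i)$ and $x(k_i-1)$. Letting $\bar k\to\infty$ and undoing the relabeling, we obtain
\[
\Sigma(k_0):=\sum_{k\ge k_0}\|X(k)\|^2\le C_N\|X(k_0)\|^2
\]
for every starting time and every schedule. Thus $\Sigma(k+1)\le(1-1/C_N)\Sigma(k)$, which is uniform exponential stability.

For a fixed schedule, $d$ and $r$ enter the linear closed loop additively, with coefficients bounded by $C_N$. Variation of constants gives the stated estimate. For a state-dependent trigger, apply it to the schedule that the trigger realizes.
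\end{proof}

\begin{corollary}\label{cor:threshold}
A factor $\mu$ is safe if and only if $|\mu|\le1/2$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. For necessity, apply Theorem~\ref{thm:lower} with $m=1$, $\gamma(\zeta)=\mu\zeta$ and $\zeta=\operatorname{sign}\mu$.
\end{proof}

\begin{remark}
Safe factors have a defect of their own. By Theorem~\ref{thm:upper}, the parameters stay bounded even under a constant reference rate $r_i\neq0$, so the formation does not advance along its path. At long horizons, no value of $\mu$ is both safe and compatible with sustained motion.
\end{remark}

This defect disappears if the estimate shrinks toward a level that is not taken from the plans, in the spirit of an artificial reference \cite{koehler}. Suppose that all agents have the same $r_i(k)=r_0(k)$. Agent $i$ keeps a scalar $\theta_i$, starts it at $s_i(0)$, and advances it by $r_0(k)$ at each step. It sends $\theta_i$ with each plan. At each triggering instant, it replaces $\theta_i$ by the largest of its own and the received values, all advanced to the current time. It then extrapolates by
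\begin{equation}\label{eq:anchor}
\hat s(t)-\theta_i(t)=\mu\big(\hat s(t-1)-\theta_i(t-1)\big),\qquad|\mu|\le1/2 .
\end{equation}

\begin{corollary}\label{cor:anchor}
Let Assumption~\ref{ass} hold, let $N\ge N_0$ as in Theorem~\ref{thm:upper}, and let the reference rate be common. Under every admissible schedule, the loop \eqref{eq:model}, \eqref{eq:ocp}, \eqref{eq:anchor} satisfies
\[
\limsup_{k\to\infty}\big(\|e_i(k)\|+|s_i(k)-s_j(k)|\big)\le C_N\sup_t\|d(t)\|
\]
for all $i,j$. The convergence is exponential when $d=0$.
\end{corollary}

\begin{proof}
The numbers $\theta_i(k)-\sum_{t<k}r_0(t)$ run a maximum protocol on a connected graph. So all $\theta_i$ equal a common $\theta$ after finitely many steps. From then on, the variables $(e_i,s_i-\theta)$ obey the loop of Theorem~\ref{thm:upper} with $r=0$.
\end{proof}

\section{Illustrative Example}

The proof of Theorem~\ref{thm:lower} does not bound the order of the agent. For the hold rule $\mu=1$ with $m=1$, four error states suffice. Consider two agents with $\rho_{12}=\rho$, $Y=1$, the shift register of Lemma~\ref{lem:real} with $n=4$, the Riccati terminal weight, and
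\[
g=(1,-3,3,-1)^T,\qquad Q=gg^T+\delta I,\qquad R=\delta .
\]
Here $g^Te$ is the fourth difference of $s$, so each agent is a regularized minimum-snap planner. Dividing the cost by $\rho$ gives $W=(|1-\lambda|^6+5\delta)/\rho$. By \eqref{eq:outer}, the associated polynomial tends to $p=\rho^{-1/2}(1-\lambda)^4$ as $\delta\to0$, and the limiting responses $\K_p$ converge in norm. We compute an unstable eigenvalue for this $p$.

For $|\zeta|<1$, the function $1-\zeta\lambda+p(\lambda)p(1/\lambda)$ has positive real part on the circle, and hence winding number zero. It therefore factors as $b_+(\lambda)b_-(1/\lambda)$, with quartics $b_\pm$ that have no zeros in the closed disc. Take $b_-$ monic. Comparing coefficients of $\lambda^{-4}$ gives $b_+(0)=1/\rho$. The zeros of $b_-$ are the four solutions with $|\xi|>1$ of
\begin{equation}\label{eq:octic}
(\xi-1)^8+\rho\,\xi^3(\xi-\zeta)=0 .
\end{equation}

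Put $v=p(\zeta)/(b_-(\zeta)b_+)$ and $x=(1-pv)\kappa_\zeta$, where $\kappa_\zeta=1/(1-\zeta\lambda)$. Then
\[
p(1/\lambda)\,x=\Big[p(1/\lambda)-\frac{p(\zeta)}{b_-(\zeta)}\,b_-(1/\lambda)\Big]\kappa_\zeta+v .
\]
For any polynomial $f$, the analytic part of $f(1/\lambda)\kappa_\zeta$ is $f(\zeta)\kappa_\zeta$. Hence $T_p^*x=v$, and
\[
\K_p^{-1}x=x+pv=1+\zeta\lambda x .
\]
Since $Sx=x_0+\lambda x$, the number $1/\zeta$ is an eigenvalue of $\K_pS$ as soon as $\zeta x_0=1$. With $x_0=1-(1-\zeta)^4/b_-(\zeta)$, this condition becomes
\begin{equation}\label{eq:char}
\zeta(1-\zeta)^3+b_-(\zeta)=0 .
\end{equation}

Now set $\rho=\epsilon^7$, $\xi=1+\epsilon\nu$ and $\zeta=1-\epsilon^{4/3}\sigma$, with $\operatorname{Re}\sigma>0$. As $\epsilon\to0$, equation \eqref{eq:octic} divided by $\epsilon^8$ tends to $\nu(\nu^7+1)=0$. The roots $\ee^{\pm\mathrm i\pi/7}$ and $\ee^{\pm3\mathrm i\pi/7}$ have positive real part, so they account for the four zeros of $b_-$. Their product is $1$. Thus $b_-(\zeta)=\epsilon^4(1+o(1))$, and \eqref{eq:char} divided by $\epsilon^4$ tends locally uniformly to $\sigma^3+1=0$. Hurwitz's theorem gives the unstable eigenvalues
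\[
z=1+\ee^{\pm\mathrm i\pi/3}\rho^{4/21}\,(1+o(1)),\qquad\rho\to0 .
\]

Fix a small $\rho$ and then a sufficiently small $\delta>0$. Step 2 in the proof of Theorem~\ref{thm:lower} shows that, for all large $N$, both the common mode ($a=1$) and the disagreement mode ($a=-1$) have eigenvalues outside the unit circle. By Theorem~\ref{thm:upper}, the same two agents are exponentially stable for all large $N$ if they halve the last received value instead of holding it.

\section{Conclusions}

For linear agents with quadratic costs and inactive constraints, the geometric estimator of \cite{chen} is safe, in the sense of Definition~\ref{def:safe}, exactly when $|\mu|\le1/2$. Under synchronous periodic triggering, every fixed finite-memory linear estimator that reproduces constants fails on some network, and a long horizon does not repair it. A synchronization guarantee for all agents must therefore use something more, such as knowledge of the agent models, a constraint that stays active near the equilibrium, or the extra scalar of Corollary~\ref{cor:anchor}. The lower bound does not cover estimators that depend on the model or on the horizon. The stability theorem is proved only for the geometric estimator on undirected graphs.

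\end{document}
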